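# The Small-Noise Distortion Exponent of Fixed-Rate Zero-Delay Coding for Hyperbolic Signals with One Expanding Direction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zero-delay transmission of a nonlinear autoregression $X_{n+1}=T(X_n)+\sigma W_{n+1}$ over a channel carrying one of $N$ symbols per sample is investigated. The $C^2$ map $T$ is assumed to have a mixing, uniformly hyperbolic attractor with one expanding direction, whose metric entropy is smaller than its topological entropy. The noise is i.i.d. and satisfies mild density and tail conditions. The least mean $r$th-power error is proved to be $\sigma^{\kappa+o(1)}$ as $\sigma\to0$, with $\kappa$ given explicitly for every $r>0$ and every $N$. One family of codes is optimal in this sense for all $r$. The rate threshold for $\kappa=r$ is the generalized Lyapunov exponent of order $r$, which runs from the metric entropy through the topological entropy to the largest Lyapunov exponent. At rates strictly between the metric entropy and this threshold, every code with independent, uniformly distributed channel symbols is shown to be suboptimal by a power of $\sigma$. This includes coding by conditional quantiles.**

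***Index Terms*—Chaotic signals, conditional distributions, data transmission, state estimation, zero-delay coding.**

## I. INTRODUCTION

Dependent signals are usually prepared for transmission by linear prediction followed by quantization. That approach gains nothing when the samples are uncorrelated, even if each sample almost determines the next. For such signals Schioler and Kulczycki [1] proposed to pass every sample through its conditional distribution function, estimated by a neural network, and to quantize the result. The aim is a stream of independent and uniformly distributed symbols, regarded as the best use of the channel. Two questions underlie that proposal. How accurately can a nonlinear signal be reproduced at a fixed rate without delay, and do uniformly distributed symbols lead to that accuracy? The purpose of this paper is to answer both, at the level of exponents, for a class of chaotic signals with small noise.

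The structure of optimal zero-delay codes for Markov sources is described in [2] and [3], but these results do not evaluate the optimal error. For linear systems the rate needed to keep the error bounded is found in [4], and moment conditions for random gains are given in [5]. For nonlinear systems three different thresholds have appeared. In the absence of noise, the topological entropy [6], [7] or the metric entropy [7] is decisive, according to the criterion. If the error must stay proportional to its initial value in the worst case, the threshold is the restoration entropy [8], which is in general larger [9]. For noisy systems, entropy bounds on the rate are given in [7] and [10], and the average cost of transmitting a trajectory is discussed in [11]. To the author's knowledge, the dependence of the optimal fixed-rate error on the noise level has not been determined for any system of the class treated here.

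In this paper the exponent of that dependence is found for all rates and all moments. The three thresholds turn out to lie on one curve, and below that curve two further regimes appear. Several ideas are borrowed. Codeword lengths tilted against buffer overflow are due to Jelinek [12], and universal versions are studied in [13]. The lower bound follows the focusing idea of Chang and Sahai [14]. Estimates of the probability of following an orbit go back to Bowen [15] and, with noise, to Kifer [16]. The new element is that the transmitter can forecast a chaotic signal over a horizon which itself fluctuates. The exponent results from the joint large deviations of this horizon and of the buffer.

Section II gives the model, and Section III describes two applications. The results and the code are presented in Section IV and illustrated in Section V. The proofs are given in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

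Let $M$ be $\mathbb R^d$ or the torus $\mathbb T^d$, with Euclidean distance $|x-y|$. Let $U\subset M$ be open, and let $T:U\to U$ be a $C^2$ map whose image has compact closure in $U$. Put $\Lambda=\bigcap_nT^n(U)$. The signal is

$$X_{n+1}=T(X_n)+\sigma W_{n+1},\tag{1}$$

where $X_0\in U$ has an arbitrary distribution and $\sigma>0$ is small. The following is assumed.

**A1.** Either $U=\Lambda=\mathbb T^1$ and $|T'|>1$, or $T$ is a diffeomorphism onto its image and $\Lambda$ is a topologically mixing hyperbolic set with one-dimensional unstable spaces.

**A2.** The $W_n$ are i.i.d. and independent of $X_0$. They have a bounded density, which is bounded away from zero on some ball. Either they are bounded, or $\Lambda=\mathbb T^d$ and all their moments are finite.

Expanding circle maps and Anosov diffeomorphisms of $\mathbb T^2$ are thus included with Gaussian noise, and solenoid and Plykin attractors with bounded noise.

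On $\Lambda$ there is a continuous invariant splitting $v=v^u+v^s$ into unstable and stable components, with $v^s=0$ for circle maps. There are also continuous adapted norms $\|v\|_x=\max(\|v^u\|_x,\|v^s\|_x)$, a number $a>0$, and a continuous function $\varphi\ge a$ such that

$$\|DT(x)v^u\|_{Tx}=e^{\varphi(x)}\|v^u\|_x,\qquad \|DT(x)v^s\|_{Tx}\le e^{-a}\|v^s\|_x.\tag{2}$$

The splitting and the norms are extended continuously to a neighborhood of $\Lambda$. The function $\varphi$ is extended to a uniformly continuous function on $M$ with the same bounds. For a finite sequence $y=(y_i)$ write $\Phi(y)=\sum_i\varphi(y_i)$.

Two sequences are $\delta$-separated if they are more than $\delta$ apart at some instant. Let $E_n$ be a maximal $\delta$-separated set of orbit segments of length $n$ in $\Lambda$. The following facts are classical [15], [17], [18]. For all sufficiently small $\delta$ the pressure

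$$G(\gamma)=\lim_{n\to\infty}\frac1n\log\sum_{y\in E_n}e^{(\gamma-1)\Phi(y)}\tag{3}$$

exists and does not depend on the choices made. It is real analytic and convex, with $G(0)=0$ and $G'\ge a$. Moreover:

1) $h=G'(0)$ is the metric entropy of the natural (Sinai–Ruelle–Bowen) measure.
2) $h_{\rm top}=G(1)$ is the topological entropy.
3) $\lambda_{\max}=\lim_{\gamma\to\infty}G(\gamma)/\gamma$ is the largest Lyapunov exponent of an invariant measure on $\Lambda$.

The ratio $G(\gamma)/\gamma$ is known as the generalized Lyapunov exponent of order $\gamma$ [19]. The last assumption excludes maps whose expansion rate does not fluctuate, such as linear ones.

**A3.** $h<h_{\rm top}$.

By analyticity, A3 holds if and only if $G$ is strictly convex.

A *code* with $N\ge2$ symbols, or rate $R=\log N$, works as follows. At time $n$ the transmitter selects $S_n\in\{1,\dots,N\}$ from $X_0,\dots,X_n$, and the receiver forms $\hat X_n\in M$ from $S_0,\dots,S_n$. Randomization independent of the signal is allowed, either shared or private to the transmitter. For $r>0$ the distortion is

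$$D_r=\limsup_{n\to\infty}\frac1n\sum_{i<n}E|X_i-\hat X_i|^r,\tag{4}$$

and $D_r^*(\sigma)$ denotes its infimum over all codes.

## III. APPLICATIONS

### A. Remote State Estimation

Let (1) describe a plant observed through a digital link. The latest disturbance alone causes an error of order $\sigma$, so $D_r$ cannot be of smaller order than $\sigma^r$. The first design question is which rate gives this full exponent. The second is how much is lost on a slower link.

### B. Signal Processing

For a scalar Markov signal with continuous conditional distribution function $F$, the variables $F(X_n\mid X_{n-1})$ are independent and uniform on $[0,1]$. In [1] they are quantized for transmission, and the receiver applies conditional quantiles. In a closed-loop version, the distribution of $X_n$ given the earlier *symbols* would be divided into $N$ cells of equal probability.

Call a code *equiprobable* if its symbols are independent and uniformly distributed, conditionally on any shared randomization. With exact conditional distributions and cells of equal probability, both schemes are equiprobable, whatever receiver is used. It is therefore of interest to bound the performance of this whole class.

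## IV. CODES WITH THE OPTIMAL EXPONENT

### A. The Exponent

Define

$$\beta=\sup\{\gamma\ge0:G(\gamma)\le\gamma R\},\qquad
\rho=\begin{cases}\beta/(1-\beta),&\beta<1,\\ \infty,&\beta\ge1.\end{cases}\tag{5}$$

Thus $\beta=0$ for $R\le h$, $\beta=1$ for $R=h_{\rm top}$, and $\beta=\infty$ for $R\ge\lambda_{\max}$. Put

$$\kappa(r)=\begin{cases}r,&r\le\beta,\\ G^{-1}(rR),&\beta<r\le\rho,\\ G^{-1}(\rho R),&r>\rho.\end{cases}\tag{6}$$

Equivalently, $\kappa(r)=\min\{r,\,G^{-1}(R\min\{r,\rho\})\}$.

***Theorem 1:*** Assume A1–A3. For every $N\ge2$ and $r>0$,

$$\lim_{\sigma\to0}\frac{\log D_r^*(\sigma)}{\log\sigma}=\kappa(r).\tag{7}$$

There is one family of codes, indexed by $\sigma$, with $D_r=\sigma^{\kappa(r)+o(1)}$ for every $r>0$.

Since $\kappa(r)<r$ for $r>\beta$, the first question of Section III-A is answered as follows.

***Corollary 1:*** Under A1–A3, $D_r^*(\sigma)=\sigma^{r+o(1)}$ if and only if

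$$\log N\ge G(r)/r.\tag{8}$$

The threshold tends to the metric entropy as $r\to0$. For the mean absolute error, which is the criterion used in [1], it equals the topological entropy. As $r\to\infty$ it tends to $\lambda_{\max}$, which is the restoration entropy in this setting [9].

The three cases of (6) have a simple interpretation. In the first, the distortion is dominated by the latest noise. In the second, it is dominated by bursts of strong expansion. These magnify the noise to order one in some number $j$ of steps, during which only $N^j$ messages can be sent. In the third, such a burst is followed by a stretch whose entropy exceeds $R$, and the receiver loses the signal altogether.

***Theorem 2:*** Assume A1–A3 and $h<\log N<G(r)/r$. Then every family of equiprobable codes satisfies

$$D_r\ge\sigma^{\beta+o(1)},\qquad\text{where }\beta<\kappa(r).\tag{9}$$

An equiprobable code must spend many symbols on an improbable stretch of the signal, and those are the stretches during which time is shortest.

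### B. Data Compression

The code below transmits a coarse description of the *future* of the signal. From a coarse description of the past and the future, the receiver recovers the present accurately.

Put $L=\log(1/\sigma)$. Fix a small $\varepsilon>0$, and let

$$\sigma'=\sigma^{1-\varepsilon},\qquad L'=\bigl(1-(3+2/a)\varepsilon\bigr)L.$$

A sequence with $|x_{n+1}-T(x_n)|\le\alpha$ for all $n$ is called an $\alpha$-orbit. Take $\delta$ small in terms of $\varepsilon$, as specified in the Appendix. The *templates* are the elements of a maximal $(\delta/2)$-separated set $E$ of orbit segments of length $m$ in $\Lambda$. By convexity the convergence in (3) is locally uniform, so for large $m$

$$\sum_{y\in E}e^{(\gamma-1)\Phi(y)}\le e^{m(G(\gamma)+\varepsilon)},\qquad 0\le\gamma\le1/\varepsilon.\tag{10}$$

Average the weights $e^{(\theta-1)\Phi(y)-m(G(\theta)+\varepsilon)}$ over a grid of values $\theta\in[0,1]$ with mesh $\varepsilon$, and apply Kraft's inequality. For large $m$ this gives an $N$-ary prefix code whose lengths $c(y)$ satisfy

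$$Rc(y)\le(1-\theta)\Phi(y)+m\bigl(G(\theta)+C\varepsilon\bigr)\quad\text{for all }\theta\in[0,1],\tag{11}$$

with $C$ independent of $\varepsilon$.

Block $k$ consists of the times $km,\dots,km+m-1$. It will be assigned a template $y^k$. Write $\ell[s,k)=\sum_{s\le i<k}\Phi(y^i)$, an empty sum being zero.

***Algorithm 1:***

- At the first instant of block $s$, the transmitter computes the noise-free forecast $T^i(X_{sm})$, $i\ge0$.
- As long as the first unreleased block $k$ satisfies $\ell[s,k)\le L'$, that block is *released*:
  - $y^k$ is chosen as a template nearest, in maximum distance, to the forecast of block $k$;
  - its codeword is appended to a first-in first-out buffer.
- At every instant one symbol is sent from the buffer. If the buffer is empty, a dummy symbol is sent.
- During block $t$ the receiver uses the templates received before that block began. It selects a $\sigma'$-orbit within distance $\delta$ of all of them and outputs its current value. If there is no such orbit, or if $y^t$ is not among those templates, it outputs a preassigned point of $\Lambda$.
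- The procedure is restarted every $\lceil\sigma^{-1/\varepsilon}\rceil$ blocks.

The release time of a block is determined by the earlier templates, so the receiver can identify the dummy symbols. The algorithm does not depend on $r$. No claim is made about its computational cost.

## V. NUMERICAL EXAMPLE

For $0<b<1$ define a circle map of degree four by

$$e^{2\pi iT(x)}=z^2\left(\frac{z-b}{1-bz}\right)^2,\qquad z=e^{2\pi ix}.\tag{12}$$

Then

$$2<T'(x)=\frac{4(1-b\cos2\pi x)}{|z-b|^2}\le\frac4{1-b}.$$

The right side of (12) is a Blaschke product vanishing at the origin, so the uniform distribution is invariant. Integration gives

$$h=\int_0^1\log T'(x)\,dx=\log\bigl(2+2\sqrt{1-b^2}\bigr)<\log4=h_{\rm top}.$$

Let $X_0$ be uniform, let the noise be Gaussian, and put $Z_n=e^{2\pi iX_n}$. Given the noise, $Z_{n+k}$ is an analytic function of $Z_n$ with a zero of order at least two at the origin. Hence $EZ_{n+k}\bar Z_n=EZ_{n+k}Z_n=0$ for $k\ge1$. As in the example of [1], the signal is uncorrelated and linear prediction gains nothing.

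Take $b=0.1$, two bits per sample, and squared error. Then $\beta=1$ and $G(\kappa)=2\log4$. For $\gamma\ge1$, (3) gives $G(\gamma)\le\log4+(\gamma-1)\log(40/9)$, so

$$\kappa\ge1+\frac{\log4}{\log(40/9)}>1.92.$$

The optimal mean squared error is therefore $O(\sigma^{1.92})$, whereas every equiprobable code has mean squared error at least $\sigma^{1+o(1)}$.

For $b>\sqrt3/2$ and $N=3$ one has $h<R<h_{\rm top}$, and all three cases of (6) occur as $r$ varies.

## VI. CONCLUSION

The small-noise exponent of the optimal fixed-rate zero-delay distortion has been determined under A1–A3, for every rate and every moment. It depends on the dynamics only through the pressure function, and it is attained by forecasting combined with buffered coding. Independent and uniformly distributed channel symbols have been shown to be incompatible with the optimal exponent whenever $h<R<G(r)/r$.

It has not been determined whether equiprobable codes attain the bound (9). Systems with several expanding directions and nonuniformly hyperbolic systems are not covered.

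## APPENDIX
## PROOFS OF THEOREMS 1 AND 2

### A. Conventions

The letter $C$ denotes constants independent of $\varepsilon$, $\sigma$, time, and the code. The notation $A\lesssim B$ means $A\le\sigma^{-C\varepsilon}B$ for all $\sigma$ below a threshold that may depend on $\varepsilon$. Powers of $L$ and factors depending only on $\varepsilon$ are absorbed in this notation. The $\sigma$-field $\mathcal F_s$ is generated by $X_0,\dots,X_s$ and all randomization of the code.

The sets $T^n(U)$ shrink to $\Lambda$. Hence, for any $\delta'>0$, every orbit with sufficiently small jumps stays within $\delta'$ of $\Lambda$ after a bounded number of steps. Initial samples do not affect (4), so only large times are considered. The number $\delta'$ is taken as small as needed in terms of $\varepsilon,\delta,m$. By mixing there is an $n_1$ such that any two points of $\Lambda$ are joined by a $\delta'$-orbit in $\Lambda$ with exactly $n_1$ intermediate points.

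For bounded noise and small $\sigma$, the signal is a $\sigma'$-orbit. For unbounded noise, on a time window of length at most a fixed power of $1/\sigma$, replace each $W_n$ by its version conditioned on $|W_n|\le\sigma^{-\varepsilon}$. By A2 this changes probabilities, given the past before the window, by $O(\sigma^A)$ for every $A$. The density bounds of A2 persist. The estimates below are proved for this truncated noise. Every resulting bound which is at least a fixed power of $\sigma$ then holds for the original noise as well.

### B. Orbits and Their Probabilities

Call $v$ *unstable* at $x$ if $\|v^s\|_x\le\|v^u\|_x$. Let $\varepsilon<a/4$. By (2) and compactness there is a $\delta_0>0$ with the following property. If $x$ is within $\delta_0$ of $\Lambda$, $|x'-Tx|\le\delta_0$, and $|v'-DT(x)v|\le\delta_0|v|$, then

$$\|v'\|_{x'}\le e^{\varphi(x)+\varepsilon}\|v\|_x,\qquad \|(v')^s\|_{x'}\le e^{-a/2}\|v\|_x,\tag{13}$$

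$$v\text{ unstable}\ \Longrightarrow\ v'\text{ unstable and }\|v'\|_{x'}\ge e^{\varphi(x)-\varepsilon}\|v\|_x.\tag{14}$$

Choose $\delta$ much smaller than $\delta_0$, and such that $\varphi$ varies by at most $\varepsilon$ on sets of diameter $\sqrt\delta$. This covers all sets of diameter $O(\delta)$ below.

***Lemma 1:*** Let $x_n,y_n$, $0\le n\le k$, be $\sigma'$-orbits, the first within $\delta'$ of $\Lambda$.

a) If $x_0=y_0$ and $\sum_{n<k}(\varphi(x_n)+\varepsilon)\le(1-2\varepsilon)L$, then $|x_n-y_n|\le\delta/8$ for all $n$, provided $\sigma$ is small.

b) If $|x_n-y_n|\le2\delta$ for all $n$, then

$$|x_n-y_n|\lesssim\sigma+e^{-an/2}+\exp\Bigl(-\sum_{n\le i<k}(\varphi(x_i)-\varepsilon)\Bigr).$$

*Proof:* Put $v_n=y_n-x_n$, with norm taken at $x_n$. While $|v_n|\le2\delta$,

$$|v_{n+1}-DT(x_n)v_n|\le C|v_n|^2+2\sigma'.$$

Hence there are $K'\ge K$, depending on $\varepsilon$, such that (13) and (14) apply when $\|v_n\|\ge K\sigma'$, and $\|v_{n+1}\|\le K'\sigma'$ otherwise.

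For a), induction with (13) gives

$$\|v_n\|\le K'\sigma'\exp\sum_{i<n}(\varphi(x_i)+\varepsilon)\le K'\sigma^\varepsilon.$$

For b), suppose $\|v_n\|>K'\sigma'$. If $v_n$ is unstable, iterating (14) up to time $k$ gives the third term. If it is not, and $n>0$, then $\|v_{n-1}\|\ge K\sigma'$, and $v_{n-1}$ is not unstable by (14). By (13), $\|v_n\|\le e^{-a/2}\|v_{n-1}\|$. Iterating back to time zero gives the second term. ∎

For $y=(y_1,\dots,y_n)$ define the tube event

$$\mathcal T_s(y,\eta)=\{|X_{s+i}-y_i|\le\eta\text{ for }1\le i\le n\}.$$

***Lemma 2:*** For all large $s$, uniformly in $n$, $y$, and $0<\eta\le3\delta$,

$$P(\mathcal T_s(y,\eta)\mid\mathcal F_s)\lesssim(\eta/\sigma)\,e^{-\Phi(y)+C\varepsilon n},\tag{15}$$

$$P(\mathcal T_s(y,3\delta))\lesssim e^{-\Phi(y)+C\varepsilon n}.\tag{16}$$

If $y$ is a $\delta'$-orbit in $\Lambda$, then also

$$P(\mathcal T_s(y,\delta))\gtrsim e^{-\Phi(y)-C\varepsilon n}.\tag{17}$$

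*Proof:* An *unstable curve* is a regular $C^1$ curve near $\Lambda$ whose tangent vectors are unstable. Lengths are measured in the adapted norms. For fixed noise values, each step of (1) maps unstable curves to unstable curves. By (13) and (14), it stretches them at $x$ by a factor between $e^{\varphi(x)-\varepsilon}$ and $e^{\varphi(x)+\varepsilon}$.

On a sufficiently short unstable curve near a point $p$, the tangents satisfy $\|v^s\|_p\le2\|v^u\|_p$. The unstable coordinate at $p$ is then monotone along the curve. Its length is therefore at most $C$ times the distance between its ends.

*Step 1: One curve.* Fix the noise values and an unstable curve of length at most $2\delta$. Consider those of its points $z_1$ whose trajectory satisfies $|z_i-y_i|\le\eta$ for $1\le i\le n$. Let $\Gamma_1$ be the smallest subarc containing them, and let $\Gamma_2,\dots,\Gamma_n$ be its images.

The ends of $\Gamma_i$ are within $\eta$ of $y_i$. Inductively, each $\Gamma_i$ is short enough for the preceding bound to apply, and so has length at most $C\eta$. Thus $\Gamma_i$ lies within $O(\delta)$ of $y_i$, and pulling back from $\Gamma_n$ gives

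$$\operatorname{length}(\Gamma_1)\le C\eta\,e^{-\Phi(y)+2\varepsilon n}.\tag{18}$$

*Step 2: Proof of (15).* Given $\mathcal F_s$ and the noise after time $s+1$, the variable $X_{s+1}$ has density at most $C\sigma^{-d}$ on a ball of radius $\sigma'$. Slice the ball into segments parallel to the unstable direction at its center. By Fubini's theorem, the probability is at most $C\sigma^{-d}(\sigma')^{d-1}$ times the right side of (18).

*Step 3: Proof of (16).* Let $n_0=\lceil3L/a\rceil$. Condition on the signal before time $s+1-n_0$ and on the noise after that time. The distribution of $X_{s+1-n_0}$ is at most $C\sigma^{-d\varepsilon}$ times the uniform distribution on a cylinder made of parallel unstable segments of Euclidean length $2\sigma'$.

After $n_0$ steps each segment is longer than $\delta$. Cut its image into pieces of length between $\delta$ and $2\delta$. All preimages of a piece have length at most $2\delta$, so the total stretching varies over the piece by a factor at most $e^{3\varepsilon n_0}\lesssim1$. Up to such a factor, the conditional distribution on each piece is normalized length. Applying (18) to every piece proves (16).

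*Step 4: Proof of (17).* Repeat Step 3 so that the pieces are obtained at time $s-n_1$. This time use a cylinder of diameter comparable to $\sigma$ on which, by A2, the density is at least a constant times $\sigma^{-d}$. Its segments also become longer than $\delta$ in $n_0$ steps. It suffices to find, in each piece, a subarc of length $\gtrsim e^{-\Phi(y)-2\varepsilon n}$ that leads into the tube.

For $p\in\Lambda$ let

$$Q(p)=\{p+v:\|v^u\|_p\le\omega,\ \|v^s\|_p\le3\omega\},$$

where $\omega$ is a small fixed multiple of $\delta$ and $\delta'\ll\omega$. An arc *crosses* $Q(p)$ if it lies in $Q(p)$ and joins the two faces $\|v^u\|_p=\omega$. By the slope bound above, each piece has a subarc crossing $Q(p)$, where $p\in\Lambda$ is nearest to the midpoint of the piece.

If $p'\in\Lambda$ and $|p'-Tp|\le\delta'$, the image of an arc crossing $Q(p)$ contains an arc crossing $Q(p')$. Indeed, $DT(p)$ contracts the stable side of the box and expands the unstable side by at least $e^a$. The nonlinear remainder, the noise, and the change from $Tp$ to $p'$ are all small compared with $\omega$.

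Join $p$ to $y_1$ through $n_1$ intermediate points and continue along $y$. This gives an arc crossing $Q(y_n)$ whose preimages lie in the successive boxes. Pulling it back with (13) gives the required length. ∎

***Lemma 3:*** Fix $\gamma>0$. For large $n$ there is a $3\delta$-separated set $Y_n(\gamma)$ of orbit segments of length $n$ in $\Lambda$ such that $|\Phi(y)-nG'(\gamma)|\le\varepsilon n$ for each of them, and

$$\sum_{y\in Y_n(\gamma)}e^{-\Phi(y)}\ge e^{n(G(\gamma)-\gamma G'(\gamma)-C\varepsilon)}.\tag{19}$$

*Proof:* Use (3) with separation $3\delta$. For $t>0$, the terms with $\Phi(y)>n(G'(\gamma)+\varepsilon)$ contribute at most

$$e^{n(G(\gamma+t)-tG'(\gamma)-t\varepsilon+o(1))}.$$

For small $t$ this is exponentially smaller than $e^{nG(\gamma)}$. The terms with $\Phi(y)<n(G'(\gamma)-\varepsilon)$ are treated in the same way. The remaining segments satisfy (19). ∎

### C. Upper Bound in Theorem 1

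For $\beta=0$ any code with outputs in $\Lambda$ suffices, so let $\beta>0$. Fix $q,\gamma\in(0,r]$ with $q<\rho$ and $G(\gamma)<qR$. By (6), $\gamma$ may be taken arbitrarily close to $\kappa(r)$. Put $\theta=q/(1+q)$. Then $0<\theta<\beta$, so $G(\theta)<\theta R$ by strict convexity. Hence

$$G(\gamma)-qR<0,\qquad(1+q)G(\theta)-qR<0.\tag{20}$$

Run Algorithm 1 with $\varepsilon$ small, and measure time from a restart. Since $\Phi(y^i)\ge am$, the inequality $\ell[s,k)\le L'$ implies $(k-s)m\le L/a$.

*The templates are correct.* It is shown by induction that the signal in block $k$ is within $\delta$ of $y^k$. Let block $k$ be released at the start of block $s$. By the induction hypothesis, the sum of $\varphi(X_n)+\varepsilon$ over blocks $s,\dots,k$ is at most

$$L'+2\varepsilon L/a+Cm\le(1-2\varepsilon)L.$$

By Lemma 1a), the forecast is within $\delta/8$ of the signal. For small $\delta'$ and $\sigma$, the signal in block $k$ is within $\delta/4$ of an orbit segment in $\Lambda$, and thus within $3\delta/4$ of some template. The selected template is therefore within $7\delta/8$ of the forecast and within $\delta$ of the signal.

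Summing (16) over template sequences and using (10) now gives, for any $\gamma_i\in[0,1/\varepsilon]$,

$$E\exp\sum_{s\le i<t}\gamma_i\Phi(y^i)\lesssim\exp\Bigl(m\sum_{s\le i<t}(G(\gamma_i)+C\varepsilon)\Bigr).\tag{21}$$

*The error.* Fix a block $t$ with $tm\ge L^2$. Let $k$ be the first block whose codeword has not been completely received before block $t$. Put $\Delta=\ell[t,k)$. The release rule gives $(k-t)m\le CL$. Throughout block $t$,

$$|X_n-\hat X_n|\lesssim\sigma+e^{-\Delta}.\tag{22}$$

For $k>t$ this follows from Lemma 1b), since the signal and the receiver's orbit follow the same templates. For $k\le t$ it holds because $\Delta=0$ and errors are bounded.

*The buffer.* If block $k$ was not released before block $t$, then $\ell[t-1,k)>L'$, and $e^{-\Delta}\lesssim\sigma$.

Otherwise, let $s<t$ be the last block at whose start the buffer was empty before the releases. Let $u\ge s$ be the first block released at that instant. The channel has been busy ever since, so

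$$\sum_{i=u}^kc(y^i)>(t-s)m.\tag{23}$$

If $s=0$, then $u=0$. If $s\ge1$, block $u$ was released at the start of block $s$ and not earlier, so

$$L'-Cm\le\ell[s,u)\le L'.\tag{24}$$

For $s\le v\le t$ define

$$V_{s,v}=\exp\bigl\{\gamma\ell[s,v)+\theta\ell[v,t)+q(t-v)m(G(\theta)+C\varepsilon)-qR(t-s)m\bigr\}.$$

Two cases are distinguished.

1) *The case $u\ge t$.* Here $s\ge1$. Apply (11) with parameter zero in (23), and use (24). This gives
$$\Delta\ge\bigl(L'-\ell[s,t)\bigr)+R(t-s)m-C\varepsilon L.$$
The term in parentheses is nonnegative, and $\gamma,q\le r$. Hence $e^{-r\Delta}\lesssim\sigma^\gamma V_{s,t}$.

2) *The case $u<t$.* Apply (11) with parameter $\theta$ to the blocks before $t$, and with parameter zero to the others. This gives
$$\Delta\ge R(t-s)m-(1-\theta)\ell[u,t)-(t-u)m(G(\theta)+C\varepsilon)-C\varepsilon L.$$
The inequality also holds for $k<t$, since the terms added for the blocks between $k$ and $t$ are nonnegative. As $\Delta\ge0$, one has $e^{-r\Delta}\le e^{-q\Delta}$. Using $q(1-\theta)=\theta$ and (24) gives $e^{-r\Delta}\lesssim\sigma^\gamma V_{s,u}$ for $s\ge1$. For $s=0$ it gives $e^{-r\Delta}\lesssim V_{0,0}$.

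By (20) and (21) there is a $c_1>0$ such that, for all sufficiently small $\varepsilon$ and all fixed $s,v$,

$$EV_{s,v}\lesssim e^{-c_1(t-s)m}.$$

Summing over the possible values of $s$ and $v$ yields

$$Ee^{-r\Delta}\lesssim\sigma^r+e^{-c_1L^2}+\sigma^\gamma\sum_{j\ge1}(j+1)e^{-c_1jm}\lesssim\sigma^\gamma.$$

The blocks with $tm<L^2$ occupy a fraction $O(L^2\sigma^{1/\varepsilon})$ of the time. Together with (22), this proves $D_r\lesssim\sigma^\gamma$.

Let $\varepsilon\to0$ and then $\gamma\to\kappa(r)$ to obtain the upper bound on $D_r^*$. The algorithm does not depend on $r$. Letting $\varepsilon$ decrease sufficiently slowly with $\sigma$ therefore gives one family that attains $\kappa(r)$ for all rational $r$. Errors are bounded and $\kappa$ is continuous, so the same family serves for every $r>0$.

### D. Lower Bound in Theorem 1

Consider any code and a window $s+1,\dots,s+n$ with $s$ large. Let $\mathcal S$ be the event that all errors in the window are at most $\eta$. Dividing time into such windows shows that a bound $P(\mathcal S^c)\ge p$, valid for all large $s$, implies

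$$D_r\ge\eta^rp/n.\tag{25}$$

Given $\mathcal F_s$, the receiver has at most $N^n$ possible output sequences in the window.

For $n=1$ and $\eta=\sigma^{1+C\varepsilon}$ with $C$ large, (15) gives $P(\mathcal S)\le1/2$. Thus $D_r\gtrsim\sigma^r$, which settles the case $r\le\beta$.

Now let $0<\beta<r$. Write $\kappa=\kappa(r)$ and $q=\min\{r,\rho\}$, so that $G(\kappa)=qR$. Put $g=G'(\beta)-R$. Since $G(\beta)=\beta R$, strict convexity gives

$$g>0,\qquad G(\beta)-\beta G'(\beta)=-\beta g.\tag{26}$$

Fix a small $\xi>0$, take $\varepsilon$ much smaller than $\xi$, and put $j=\lfloor(1-\xi)L/G'(\kappa)\rfloor$. For each $y\in Y_j(\kappa)$ define an event $A_y$ as follows.

1) If $r\le\rho$, let $i=0$, $n=j$, $\eta=\sigma^{2\xi}N^{-j}$, and $A_y=\mathcal T_s(y,\delta)$.

2) If $r>\rho$, so that $\beta<1$, let
$$i=\left\lceil\frac{Rj+2\xi L}{(1-\beta)g}\right\rceil,\qquad n=j+n_1+i,\qquad\eta=\delta.$$
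Join $y$ to each $y'\in Y_i(\beta)$ through $n_1$ intermediate points. Let $A_y$ be the union of the $\delta$-tubes of the resulting $\delta'$-orbits.

In both cases $n=O(L)$, all the tubes are disjoint, and

$$\eta N^je^{-i(1-\beta)g}\le\sigma^{2\xi}.\tag{27}$$

By (17), (19), and (26),

$$P(A_y)\gtrsim e^{-\Phi(y)-i\beta g}.\tag{28}$$

Let $B_y\in\mathcal F_s$ be the event that $|T^k(X_s)-y_k|\le2\delta$ for $1\le k\le j$. Since $\Phi(y)\le(1-\xi+C\varepsilon)L$, Lemma 1a) applies to the signal and its noise-free forecast whenever either of them follows $y$ within $2\delta$. It gives

$$A_y\subset B_y\subset\mathcal T_s(y,3\delta).$$

Hence $P(B_y)\lesssim e^{-\Phi(y)}$ by (16).

On $A_y\cap\mathcal S$ the output sequence is within $2\delta$ of one of the sequences defining $A_y$. Its value of $\Phi$ is therefore at least $(1-\xi)L+i(R+g)-C\varepsilon L$. Condition on $\mathcal F_s$, and apply (15) to each possible output sequence with this property. With (27), this gives

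$$P(A_y\cap\mathcal S)\lesssim P(B_y)\,N^{j+i}\,\frac\eta\sigma\,\sigma^{1-\xi}e^{-i(R+g)}\lesssim\sigma^\xi e^{-\Phi(y)-i\beta g}.$$

By (28), and since $\varepsilon\ll\xi$, this probability is at most $P(A_y)/2$ for small $\sigma$. Summing over $y$ and using (19) yields

$$P(\mathcal S^c)\gtrsim e^{j(G(\kappa)-\kappa G'(\kappa))-i\beta g}\ge\sigma^\kappa N^{qj}e^{-i\beta g}.$$

In case 1), $\eta^rN^{qj}=\sigma^{2r\xi}$. In case 2), $\eta$ is constant and $N^{qj}e^{-i\beta g}\gtrsim\sigma^{2\rho\xi}$. In both cases (25) gives $D_r\gtrsim\sigma^{\kappa+2r\xi}$. Now let $\varepsilon\to0$ and then $\xi\to0$.

Finally, let $\beta=0$, that is, $R\le h$. The argument above used only an upper bound on the number of output sequences. It therefore remains valid with $N$ replaced by $e^{R'}$ for any real $R'>h$. As $R'\downarrow h$, the corresponding values of $\beta$, $\rho$, and $\kappa(r)$ tend to zero. This completes the proof of Theorem 1. ∎

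### E. Proof of Theorem 2

The hypothesis means that $0<\beta<r$. Then $\min\{r,\rho\}>\beta$, and so $\kappa(r)>G^{-1}(\beta R)=\beta$.

Keep $g$, $\xi$, and $\mathcal S$ as above, now with $\eta=\delta$ and $n=\lceil(1+\xi)L/g\rceil$. Since $n=O(L)$, the bounds (15) and (17) hold for the original noise, which is used in this proof. Let $A$ be the union of the events $\mathcal T_s(y,\delta)$ over $y\in Y_n(\beta)$. By (17), (19), and (26),

$$P(A)\gtrsim e^{-n\beta g}\gtrsim\sigma^{\beta(1+\xi)}.\tag{29}$$

Let $B$ be the event that the output sequence in the window has $\Phi\ge n(G'(\beta)-2\varepsilon)$. Then $A\cap\mathcal S\subset B$.

Let $\mathcal H_s\subset\mathcal F_s$ be generated by $S_0,\dots,S_s$ and the shared randomization. Given $\mathcal H_s$, let $\nu$ be the number of words of length $n$ that lead to $B$. Because the code is equiprobable,

$$P(B\mid\mathcal H_s)=\nu N^{-n}.$$

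On the other hand, (15) applied to these $\nu$ output sequences gives

$$P(B\cap\mathcal S\mid\mathcal H_s)\lesssim\nu\,\sigma^{-1}e^{-n(R+g)}\le\sigma^\xi\,\nu N^{-n}.$$

For $\varepsilon\ll\xi$ and small $\sigma$ it follows that $P(B\cap\mathcal S)\le P(B)/2$, and hence $P(B\cap\mathcal S)\le P(\mathcal S^c)$. Consequently

$$P(A)\le P(B\cap\mathcal S)+P(\mathcal S^c)\le2P(\mathcal S^c).$$

By (25) and (29), $D_r\gtrsim\sigma^{\beta(1+\xi)}$. Letting $\varepsilon\to0$ and then $\xi\to0$ proves (9). ∎
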